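# Optimal Berry–Esseen Rates for Online Locally Private Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hu, Ding, Jiang and Kong (2023) proved that averaged stochastic gradient descent (SGD) on randomized binary answers gives an asymptotically normal quantile estimator under Local Differential Privacy (LDP). We determine how fast any online LDP estimator can approach that normal law. With $n$ users, truthful response rate $r$ bounded away from one, and density smoothness $s\in(0,2)$, the minimax Kolmogorov distance has exact order $(nr^2)^{-a}$, where

$$a=\min\Big\{\frac s2,\ \frac{2s}{3+2s},\ \frac{2s}{2+3s}\Big\}.$$

An algorithm with one bit per user and $O(1)$ stored numbers attains this rate at every sample size. The lower bound covers all quantile levels and all sequentially interactive mechanisms. For Lipschitz densities the optimal rate is $n^{-2/5}$, whereas averaged SGD with the usual step sizes cannot beat $n^{-1/4}$.

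## 1 Introduction

Salaries, medical measurements and usage records are often summarized by quantiles, and their owners have good reasons not to hand them over. Differential privacy (Dwork et al., 2006) limits what a release reveals about one person. Its local version (Warner, 1965; Kasiviswanathan et al., 2011) needs no trusted curator, because users randomize their own records.

Liu et al. (2023) estimate a $\tau$-quantile $Q$ in this model by asking each user one randomized threshold question. They move the threshold by SGD and prove that the average threshold $Q_n$ satisfies

$$\sqrt n\,(Q_n-Q)\xrightarrow{d}\mathcal N\Big(0,\frac{1-r^2(2\tau-1)^2}{4r^2f^2}\Big),\tag{1}$$

where $f$ is the density at $Q$. They give no rate in (1). Their optimality theorem concerns the limiting variance, for the median and for binary randomized response.

Later work includes sample complexity bounds on finite domains (Aamand et al., 2025) and inference for many quantiles at a prespecified sample size (Liu and Hu, 2026). The closest quantitative result is that of Cai, Hu and Wu (2026). For Lipschitz densities, they couple a parallel version of $Q_n$ with a Gaussian average, with almost sure error $o(n^{-1/2-\lambda})$. Their conditions force $\lambda<1/6$.

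Without privacy, the sample quantile has Berry–Esseen rate $n^{-1/2}$ when the density has a bounded derivative (Reiss, 1974). Averaged SGD on smooth problems approaches its limit law at rate $n^{-1/4}$ (Shao and Zhang, 2022; Sheshukova et al., 2025), and the exponent $1/2$ is available for linear problems (Butyrin et al., 2026). Zhang and Xie (2026) and Belomestny et al. (2026) bound the normal approximation error of the averaged iterate from below. These results leave open what the best online private procedure can do.

Our contributions are as follows.

- We construct an online estimator with the limit law (1) and Kolmogorov error $O((nr^2)^{-a})$, uniformly in the distribution and the privacy level.
- We prove that no online LDP protocol has a better rate, whatever its randomizers. In particular, the classical rate $n^{-1/2}$ is unattainable for every $s<2$.
- We show that a new estimator is needed: $Q_n$ is limited to $n^{-1/4}$ over Lipschitz densities.

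Section 2 fixes the model, and Section 3 gives the algorithm and the theorems. The longer proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2 Preliminaries

### 2.1 Local Differential Privacy

**Definition 2.1.** An *$\epsilon$-randomizer* is a Markov kernel $\mathcal R$ from $\mathbb R$ to a standard Borel space such that $\mathcal R(E\mid x)\le e^\epsilon\mathcal R(E\mid x')$ for all $E,x,x'$.

**Definition 2.2.** In an *online protocol*, user $i$ passes $x_i$ once through an $\epsilon$-randomizer, which may depend on earlier messages and the curator's coins. After each $n$ the curator outputs an estimate $\hat Q_n$.

Following Liu et al. (2023), we measure privacy by $r=\tanh(\epsilon/2)$.

### 2.2 Model

The data are i.i.d. with distribution function $F$, and $\tau\in(0,1)$ is fixed. For $s\in(0,2)$ and $M\ge1$, let $\mathcal F_s(M)$ consist of those $F$ for which

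$$|F(Q+e)-\tau-fe-\kappa e^2|\le M|e|^{1+s}\qquad(|e|\le1/M)\tag{2}$$

for some $|Q|\le M$, $f\in[1/M,M]$ and $|\kappa|\le M$. This covers densities that are $s$-Hölder and positive near $Q$. Nothing is assumed away from $Q$.

### 2.3 Notations

Put

$$N=nr^2,\qquad p=\frac{1-r}2+r\tau,\qquad \sigma^2=p(1-p).$$

The variance in (1) equals $\sigma^2/(rf)^2$. We study

$$T_n=\frac{\sqrt N f\,(\hat Q_n-Q)}{\sigma},\qquad \mathcal K_n=\sup_{F\in\mathcal F_s(M)}\ \sup_z\,|P_F(T_n\le z)-\Phi(z)|.$$

Let $a$ be as in the abstract and let $s'=\min(s,1)$. For $R>1$ set

$$b=\frac1{1+s}+\frac{2a}{1+s'},\qquad H=R^{-1/(2+2s)},\qquad v=R^{-(1-a)/(2+2s)}.\tag{3}$$

Substitution gives

$$a<\tfrac12,\quad a\le b\le1,\quad \tfrac1{1+s}<\min(b,1-a),\quad H\le v^s,\quad v^{2s}R^b\le R^{1-a}.\tag{4}$$

For $s\le1/2$ we have $b=1$. For $s>1/2$ we have $b<1$, and the last inequality in (4) is an equality. Constants $c,C>0$ may change from line to line. They never depend on $n$, $r$ or $F\in\mathcal F_s(M)$.

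## 3 Algorithm and Main Results

### 3.1 Algorithm

A user who is given a threshold $q$ releases a bit $Y$. It equals $\mathbf 1_{x\le q}$ with probability $r$ and is a fair coin otherwise. Thus $EY=p+r(F(q)-\tau)$.

We count each user as $r^2$ units, and round all sizes up to multiples of $r^2$. A *batch of size $m$* consists of $m/r^2$ users with a common threshold. Its *score* is

$$y=r\Big(U+\sum_i(Y_i-p)\Big),$$

where the curator draws $U$ uniformly from $(-\frac12,\frac12)$ when the batch starts. Hence $Ey=m(F(q)-\tau)$.

**Algorithm 1 (an epoch of size $R$).** Let $L=\log R$.

1. Bisect $[-L,L]$ until its length is at most $H$. Each step uses a batch of size $L^2/H^2$ at the midpoint, and keeps the left half exactly when the score is positive. Let $q_1$ be the final midpoint.
2. Use batches of size $R^{1-a}$ at $q_1$, $q_1\pm H$ and $q_1\pm v$. With $\bar y$ denoting score divided by size, set
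$$\hat f=\frac{\bar y(q_1+v)-\bar y(q_1-v)}{2v},\qquad \hat\kappa=\mathbf 1_{s>1}\frac{\bar y(q_1+H)-2\bar y(q_1)+\bar y(q_1-H)}{2H^2}.$$
Replace $\hat f$ by $1$ if it is not positive.
3. For $k=1,2,\dots$, use a batch of size $m_k$ at $q_k$, with score $y_k$. Here $m_1=1/H$. With $t_k=\sum_{i\le k}m_i$, $A_k=\sum_{i\le k}m_iq_i$ and $S_k=\sum_{i\le k}y_i$, set
$$m_{k+1}=\min(t_k,R^b),\qquad q_{k+1}=\frac{A_k}{t_k}-\frac{S_k}{\hat f}\Big(\frac1{t_k}+\frac1{m_{k+1}}\Big).\tag{5}$$

The epoch stops as soon as it has used $R$ units. Steps 1–2 form its *pilot*, during which it reports $(W,t)=(0,0)$. When the latest user belongs to batch $K$ of Step 3, let $t,A,S$ be the running totals, including the observed part of that batch. The epoch reports $t$ and

$$W=A-\frac S{\hat f}+\frac{\hat\kappa\sigma^2}{\hat f^3}\sum_{k=3}^{K-1}\lambda_k,\qquad \lambda_k=\frac{m_k}{t_{k-1}}+\frac{m_{k-1}t_{k-1}}{m_kt_{k-2}},$$

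with $W$ clipped to $[-RL,RL]$.

**Algorithm 2 (main algorithm).** Run epochs of sizes $2,4,8,\dots$. After each user output $\hat Q_n=\sum W/\sum t$, summing over the finished epochs and the current one, with $0/0=0$.

The estimate $(A-S/\hat f)/t$ comes from adaptive stochastic approximation (Lai and Robbins, 1979). Private bisection appears in Gaboardi et al. (2019), and Liu and Hu (2026) also use separate cohorts to learn the location and the density.

The term $1/m_{k+1}$ in (5) makes the next batch cancel the accumulated score. This keeps $S$ small, which limits the effect of errors in $\hat f$. The last term of $W$ removes the bias caused by curvature.

**Theorem 3.1.** Algorithm 2 is an online $\epsilon$-LDP protocol. It uses one bit per user and stores $O(1)$ numbers.

*Proof.* Each user answers once, and each value of the bit has probability $(1\pm r)/2$. The ratio of these is $e^\epsilon$. All required quantities are fixed within an epoch or are updated recursively. ∎

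### 3.2 Rate of Asymptotic Normality

**Theorem 3.2.** Let $s\in(0,2)$. There is $C=C(s,\tau,M)$ such that Algorithm 2 satisfies

$$\mathcal K_n\le C\,(nr^2)^{-a}\qquad\text{for all }n\ge1\text{ and }r\in(0,1).$$

If it is run with $s\le1/2$, then (1) also holds for $\hat Q_n$ whenever $F$ merely has a positive derivative at $Q$.

*Proof.* See Appendix A.2. ∎

### 3.3 Inference

Student intervals from independent replicates avoid the unknown $f$ (Ibragimov and Müller, 2010; Zhu et al., 2024). Assign users in rotation to $B\ge2$ copies of Algorithm 2. Let $\bar Q$ and $\hat s$ be the mean and sample standard deviation of their outputs.

**Corollary 3.3.** If $B$ divides $n$, the interval $\bar Q\pm t_{B-1,1-\alpha/2}\,\hat s/\sqrt B$ has coverage within $CB^{1+a}N^{-a}$ of $1-\alpha$, uniformly over $\mathcal F_s(M)$.

*Proof.* In terms of the $B$ independent standardized errors, noncoverage is a union of two disjoint convex sets. A convex set meets every line in an interval. Replace the errors by standard normals one at a time. By Theorem 3.2, each replacement changes the probability by at most $4C(N/B)^{-a}$. ∎

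### 3.4 Discussion of Optimality

**Theorem 3.4.** Let $s\in(0,2)$, $r_0<1$ and $M\ge2/\min(\tau,1-\tau)$. There are $c,N_0>0$, depending only on $s,\tau,r_0$, such that every online protocol with $r\le r_0$ satisfies

$$\max_{n_0\le n\le2n_0}\mathcal K_n\ge c\,(n_0r^2)^{-a}\qquad\text{whenever }n_0r^2\ge N_0.$$

*Proof.* See Appendix A.3. ∎

Theorems 3.2 and 3.4 give the exact minimax order on every range $[n_0,2n_0]$:

| Smoothness | $0<s\le\frac12$ | $\frac12\le s\le1$ | $1\le s<2$ |
|---|---|---|---|
| Rate | $N^{-s/2}$ | $N^{-2s/(3+2s)}$ | $N^{-2s/(2+3s)}$ |

Informally, three errors compete when $s=1$. Batches of size $m$ put the thresholds at distance $m^{-1/2}$ from $Q$, which biases $T_n$ by $\sqrt N/m$. A pilot of size $P$ inflates the variance by $P/N$. The uncancelled score, multiplied by the error of $\hat f$, adds variance $P^{-1/2}m/N$. All three equal $N^{-2/5}$ when $m=N^{9/10}$ and $P=N^{3/5}$.

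The estimator of Liu et al. (2023) is $Q_n=n^{-1}\sum_{i\le n}q_i$, where $q_i=q_{i-1}-d_i(Y_i-p)$.

**Proposition 3.5.** Fix $r<1$, $s=1$, and $M$ as in Theorem 3.4. If $d_i\sim d\,i^{-\beta}$ with $d>0$ and $\beta\in(\frac12,1)$, then $Q_n$ satisfies $\max_{n_0\le n\le2n_0}\mathcal K_n\ge c\,n_0^{-1/4}$ for all large $n_0$. Here $c$ may also depend on $r$ and the step sizes.

*Proof.* See Appendix A.4. ∎

## 4 Conclusion and Future Works

We have sharpened the limit theorem (1) to a uniform finite-sample bound whose order no online LDP protocol can improve.

Several questions remain. The algorithm takes $s$ as an input, and its constants have not been tuned for practice. For twice continuously differentiable densities, Theorem 3.2 gives every exponent below $1/2$, but we do not settle the endpoint. Theorem 3.4 concerns accuracy over a range of sample sizes. We do not determine the optimal rate at a single prespecified sample size, or for protocols that revisit users.

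## A Proofs

### A.1 Two Auxiliary Lemmas

The first lemma is a Cornish–Fisher form of the quantile coupling of Komlós, Major and Tusnády (1975).

**Lemma A.1.** Let $X$ be a $\mathrm{Bin}(l,\pi)$ variable plus an independent uniform variable on $(-\frac12,\frac12)$. Let $\Psi$ be its distribution function, $Z=\Phi^{-1}(\Psi(X))$ and $\varsigma^2=l\pi(1-\pi)$. Uniformly for $\pi$ in a compact subset of $(0,1)$,

$$\Big|X-l\pi-\varsigma Z-\frac{1-2\pi}6(Z^2-1)\Big|\le\frac{C(1+|Z|)^{12}}{\sqrt l}.$$

*Proof.* Put $g=(1-2\pi)/(6\varsigma)$. By Stirling's formula, the binomial mass at an integer $l\pi+\varsigma x$ with $|x|\le l^{1/6}$ is

$$\varsigma^{-1}\Phi'(x)\big[1+g(x^3-3x)+O((1+x^6)/l)\big].$$

Sum over the nearer tail by the midpoint rule, using Hoeffding's inequality beyond $l^{1/6}$, and interpolate linearly between half-integers. For $|x|\le l^{1/7}$ this gives

$$\Psi(l\pi+\varsigma x)=\Phi(x)-g(x^2-1)\Phi'(x)+O\big((1+x^6)\Phi'(x)/l\big).$$

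The right side equals $\Phi\big(x-g(x^2-1)+O((1+x^6)/l)\big)$. Inversion proves the claim when $l$ is large and $|Z|\le l^{1/8}$. In the remaining cases the trivial bound $C(l+Z^2)$ suffices. ∎

For a standard Gaussian vector $\mathbf Z=(Z_1,\dots,Z_K)$, the symbol $\Xi$ denotes a nonrandom convex combination of the variables $(1+|Z_k|)^{12}$.

**Lemma A.2.** Let $|\mathbf u|\ge1/2$, let $\mathbf B$ be symmetric with operator norm $\beta$, and let $\delta\ge0$. For either sign,

$$\sup_z\big|P(\mathbf u^\top\mathbf Z+\mathbf Z^\top\mathbf B\mathbf Z-\operatorname{tr}\mathbf B\pm\delta\Xi\le z)-\Phi(z/|\mathbf u|)\big|\le C(\delta+\beta+K\beta^2).$$

*Proof.* For standard normal $Z$, all $z$ and all $x\ge0$,

$$P\big(|Z-z|\le x(1+|Z|)^{12}\big)\le Cx.\tag{6}$$

Indeed, $x(1+|Z|)^{11}>\frac12$ has probability at most $Cx$. Otherwise the event forces $1+|Z|\asymp1+|z|$. Then $Z$ lies in a set of length $Cx(1+|z|)^{12}$ on which its density is at most $C(1+|z|)^{-12}$.

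Rescale so that $|\mathbf u|=1$, and write $\mathbf Z=Z\mathbf u+\mathbf Z'$ with $\mathbf Z'$ independent of $Z$. Let $X'$ be $\mathbf Z'^\top\mathbf B\mathbf Z'$ minus its mean. The variable in the lemma differs from $Z+X'$ by at most

$$(1+|Z|)^{12}\big(\beta+2|\mathbf u^\top\mathbf B\mathbf Z'|+\delta\,\Xi(\mathbf Z')\big).$$

By (6), applied conditionally on $\mathbf Z'$, this changes the distribution function by at most $C(\beta+\delta)$. Finally, $|E\Phi(z-X')-\Phi(z)|\le EX'^2\le2K\beta^2$. ∎

### A.2 Proof of Theorem 3.2

Steps 1–4 concern one epoch with $R$ large. An event is *negligible* if its probability is $O(R^{-j})$ for every $j$.

**Step 1: the pilot.** By (4), the pilot has deterministic size $O(L^3H^{-2}+R^{1-a})=O(R^{1-a})$. Hoeffding's inequality gives $P(|y-Ey|\ge x\sqrt m)\le2e^{-x^2}$ for a batch of size $m$.

We have $|F(q)-\tau|\ge H/(2M)$ when $|q-Q|\ge H$. Outside a negligible event, all bisection decisions at such points are therefore correct, and $|q_1-Q|\le2H$.

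Given such a $q_1$, the quotient defining $\hat f$ has bias $O(H+v^s)=O(v^s)$ and variance $O(R^{a-1}v^{-2})=O(v^{2s})$. Put $\gamma=f/\hat f$. From now on we condition on

$$\mathcal G=\{|q_1-Q|\le2H,\ |1-\gamma|\le CLv^s\},$$

whose complement is negligible. Then $E(1-\gamma)^2\le Cv^{2s}$. If $s>1$, then given $(q_1,\hat f)$ the estimate $\hat\kappa$ has bias $O(H^{s-1})$ and variance $O(R^{a-1}H^{-4})$.

**Step 2: an exact recursion.** Fix a time at which a fraction $\theta_K\in(0,1]$ of batch $K$ has been observed, and put $\theta_k=1$ for $k<K$. These quantities are deterministic, and $K\le C(L+R^{1-b})$. For the last batch, $y_K$ and $S_K$ refer to the observed part, while $m_K$ and $t_K$ keep their planned values.

Apply the transform of Lemma A.1 to each batch, conditionally on the past. This gives independent standard normals $Z_1,\dots,Z_K$, independent of the pilot. Define

$$e_k=q_k-Q,\qquad \xi_k=y_k-\theta_kfm_ke_k,\qquad D_k=\sum_{i\le k}\xi_i.$$

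For $k\ge2$ let $I_k=\xi_k-\theta_km_kD_{k-1}/t_{k-1}$ and $\rho_k=(1-\gamma)t_k/t_{k-1}$. Note that $|\rho_k|\le2|1-\gamma|\le\frac12$.

Since $f(A_k-t_kQ)=S_k-D_k$ for $k<K$, rule (5) gives

$$fm_ke_k=-(1-\rho_k)S_{k-1}-\frac{m_kD_{k-1}}{t_{k-1}},\qquad S_k=(1-\theta_k+\theta_k\rho_k)S_{k-1}+I_k.\tag{7}$$

Put $\Sigma=\sigma^2f^{-2}\sum_{k=3}^{K-1}\lambda_k\le CK$. Before clipping,

$$f(W-tQ)=-D_K+(1-\gamma)S_K+\gamma^3\hat\kappa\Sigma.\tag{8}$$

**Step 3: stability.** Let $\mathcal E$ be the event that $\max_k|Z_k|\le L$ and $|\hat\kappa|\le CLR^{(a-1)/2}H^{-2}+C$. Its complement is negligible. Call a nonrandom convex combination of the variables $1+|Z_i|$ an *average*.

We show by induction that, on $\mathcal E$, each $|\xi_k|/\sqrt{m_k}$ is at most an average. The batch sizes double until they reach $R^b$, so

$$m_{i-1}\le m_i\le\min(2m_{i-1},t_{i-1}),\qquad \sum_{j<i}\sqrt{m_j}\le\frac{Ct_{i-1}}{\sqrt{m_i}}.$$

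Suppose the claim holds for indices below $k$. Then (7), $|\rho_i|\le\frac12$ and $|e_1|\le2H$ give $|e_k|\le C\zeta_k/\sqrt{m_k}$ for an average $\zeta_k$, with $C$ independent of $k$. We may assume $1+|Z_k|\le2\zeta_k$.

In particular $|e_k|\le CL\sqrt H\to0$. Also $p$ lies between $\tau$ and $\frac12$. So we may apply (2), and Lemma A.1 with $l=\theta_km_k/r^2$ and $\pi=p+r(F(q_k)-\tau)$. Writing $\xi_k^*=\sigma\sqrt{\theta_km_k}\,Z_k$, we get

$$|\xi_k-\xi_k^*|\le C\zeta_k^{12}m_k^{(1-s')/2}.\tag{9}$$

Since $m_k\ge1/H$, this is at most $\frac12\zeta_k\sqrt{m_k}$ for large $R$. As $\sigma\le\frac12$, the induction closes. Each term on the right of (8) is now $o(R)$, so clipping is inactive on $\mathcal E$.

For $s>1$ and $k<K$, keeping the second-order terms in the same expansion gives

$$\xi_k-\xi_k^*=\kappa m_ke_k^2+c_1\sqrt{m_k}\,e_kZ_k+c_2(Z_k^2-1)+O\big(L^{12}m_k^{(1-s)/2}\big),\tag{10}$$

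where $c_1=rf(1-2p)/(2\sigma)$ and $c_2=r(1-2p)/6$.

**Step 4: Gaussian expansion.** We prove that, on $\mathcal E$,

$$f(W-tQ)=\mathbf u^\top\mathbf Z+\mathbf Z^\top\mathbf B\mathbf Z-\operatorname{tr}\mathbf B+\Theta+O(R^{1/2-a}\,\Xi).\tag{11}$$

Here $\mathbf u,\mathbf B,\Theta$ depend only on the pilot, $|\mathbf u|^2\ge\sigma^2t$, $\|\mathbf B\|\le C$, and

$$E|\mathbf u|^2-\sigma^2t\le CR^{1-a},\qquad |E\Theta|\le CR^{1/2-a},\qquad E\Theta^2\le CR^{1-a}.\tag{12}$$

Define starred quantities by running (7) with $\xi^*$ in place of $\xi$ and with $S_1^*=0$. Then

$$S_K=w_1S_1+\sum_{k\ge2}w_kI_k,\qquad S_K^*=\sum_{k\ge2}w_kI_k^*,$$

where the $w_k$ depend only on the pilot and $|w_k|\le2^{k-K+1}$.

Define $\mathbf u$ by $\mathbf u^\top\mathbf Z=-D_K^*+(1-\gamma)S_K^*$. Every $I_k^*$ is uncorrelated with $D_K^*$ and has variance at most $CR^b$. Hence

$$0\le|\mathbf u|^2-\sigma^2t\le C(1-\gamma)^2R^b.$$

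By (4), this proves the first part of (12). Also, (4) implies $v^s/H\le R^{1/2-a}$, so

$$|(1-\gamma)S_1|\le CL^2v^sH^{-1/2}=O(R^{1/2-a}).$$

*Case $s\le1$.* Take $\mathbf B=0$ and $\Theta=0$. The remaining error in (11) is at most $C\sum_k|\xi_k-\xi_k^*|$. By (9), this is at most

$$C\,\Xi\sum_km_k^{(1-s)/2}\le C\,\Xi\,(L+R^{1-b(1+s)/2})\le C\,\Xi\,R^{1/2-a}.$$

*Case $s>1$.* Now (9) gives $|\xi_k-\xi_k^*|\le CL^{12}$. Since $km_{k+1}/t_k\le CL$, we have $|I_k-I_k^*|\le CL^{13}$. Thus $(1-\gamma)(S_K-S_K^*)=O(R^{1/2-a})$.

Put $\eta_k=\sqrt{m_k}\,e_k^*$. For $3\le k<K$, the initial value $S_1$ enters $e_k$ through $k-2$ factors $\rho_i$. So (7) gives

$$|\sqrt{m_k}\,e_k-\eta_k|\le CL^{13}m_k^{-1/2}+CL^2v^s2^{-k}.$$

Let

$$\Pi=\sum_{k=3}^{K-1}\big[\kappa\eta_k^2+c_1\eta_kZ_k+c_2(Z_k^2-1)\big].$$

Use (9) for batches $1,2,K$ and (10) for the others. This gives

$$|D_K-D_K^*-\Pi|\le C\Xi+CL^{14}\sum_km_k^{(1-s)/2}\le C\,\Xi\,R^{1/2-a},$$

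because the last sum is $O(H^{(s-1)/2}+R^{1/2-a(1+s)/2})$.

The weighted Hardy inequality gives $\sum_{k<K}m_k(D_k^*/t_k)^2\le4\sigma^2|\mathbf Z|^2$. Together with the geometric decay in (7), it yields $\sum_k\eta_k^2\le C|\mathbf Z|^2$. Writing $E_Z$ for expectation given the pilot, we therefore have

$$E_Z\Pi-\Pi=\mathbf Z^\top\mathbf B\mathbf Z-\operatorname{tr}\mathbf B,\qquad \|\mathbf B\|\le C.$$

For $\gamma=1$, (7) reads $fm_ke_k^*=-I_{k-1}^*-m_kD_{k-1}^*/t_{k-1}$. The two terms are uncorrelated, so $E_Z\eta_k^2=\sigma^2\lambda_k/f^2$. For general $\gamma$ this changes by $O(|1-\gamma|)$. Also $E_Z\eta_kZ_k=0$. Hence (11) holds with

$$\Theta=\gamma^3\hat\kappa\Sigma-E_Z\Pi=\gamma^3(\hat\kappa-\kappa)\Sigma+O(K|1-\gamma|).$$

Here $K\le CR^{1-b}$, and $v^s\le H^{s-1}$ because $as\le1$. Step 1 gives

$$|E\Theta|\le CR^{1-b}H^{s-1}=CR^{1/2-a},\qquad E\Theta^2\le CR^{2-2b}(1+R^{a-1}H^{-4})\le CR^{1-a}.$$

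This proves (11) and (12).

**Step 5: summing the epochs.** We may assume $N$ is large. By clipping, the epochs with $R\le N^{(1-2a)/4}$ contribute $O(N^{1/2-a})$ to $\sum f(W-tQ)$. For all later epochs, $\mathcal G$ and $\mathcal E$ hold together with probability $1-O(1/N)$. Moreover, $\sum t=N-O(N^{1-a})$, with or without the early epochs.

Add (11) over the later epochs, which are independent, and multiply by $\sqrt N/(\sigma\sum t)$. The bounds sum geometrically because $a<\frac12$. Thus $T_n$ has an expansion of the form (11) in dimension $O(N^{1-a})$, with remainder $O(N^{-a}\Xi)$ and

$$|\mathbf u|\ge\tfrac12,\qquad \|\mathbf B\|\le CN^{-1/2},\qquad E\big||\mathbf u|^2-1\big|+|E\Theta|+E\Theta^2\le CN^{-a}.$$

Apply Lemma A.2 conditionally on the pilots, and then Taylor's formula. Uniformly in $z$,

$$P(T_n\le z)=E\,\Phi\big((z-\Theta)/|\mathbf u|\big)+O(N^{-a})=\Phi(z)+O(N^{-a}).$$

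**Differentiable $F$.** Let $s\le\frac12$, and assume only that $F'(Q)=f>0$. Then $|F(Q+e)-\tau-fe|\le|e|\,\omega(|e|)$ for a concave nondecreasing $\omega$ with $\omega(0+)=0$.

Step 1 now gives $|1-\gamma|\le C\omega(3v)+CLv^s\to0$. The bound in (9) becomes $C\zeta_k^{12}+C\zeta_k\sqrt{m_k}\,\omega(C\zeta_k/\sqrt{m_k})$, which still closes the induction. Since $b=1$, the batch sizes double throughout. So (11) holds with $\mathbf B=0$, $\Theta=0$, $|\mathbf u|^2=\sigma^2t+o(R)$ and remainder $o(\sqrt R)\,\Xi$. Step 5 gives $T_n\xrightarrow{d}\mathcal N(0,1)$. ∎

### A.3 Proof of Theorem 3.4

Symbols local to A.2 are reused here. Put $N=n_0r^2$, $h=N^{-1/2}$ and $\delta=\max_{n_0\le n\le2n_0}\mathcal K_n$. Take $H$ and $v$ from (3) with $R=N$. Then $H^{1+s}=h$ and $H=o(v)$. Constants may depend on $r_0$, and $N$ is large.

We use only densities $f$ on $[0,1]$ with $\|f-1\|_{C^s}\le\frac12$, where $\|\cdot\|_{C^s}$ is the Hölder norm. They all belong to $\mathcal F_s(M)$. Write $y=x-\tau$ and $\chi(x)=\operatorname{sgn}y$.

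**Likelihood ratios.** Let $\mathcal H_i$ be generated by the curator's coins and the first $i$ messages. Given $\mathcal H_{i-1}$, the density of message $i$ varies with $x$ by a factor of at most $(1+r)/(1-r)$. Divide it by the midpoint of its essential range in $x$.

The density becomes $1+r\phi_i(x)$ with respect to a measure $\nu_i$, where $\phi_i$ depends on the message and $|\phi_i|\le1$. For a probability density $f$, put $w_i(f)=1+r\int\phi_if$. Then

$$1-r_0\le w_i(f)\le2,\qquad \int w_i(f)\,d\nu_i=1,\qquad \frac{dP_{\tilde f}}{dP_f}\Big|_{\mathcal H_n}=\prod_{i\le n}\frac{w_i(\tilde f)}{w_i(f)}.$$

Consequently, $\int\phi_i\psi$ has $\nu_i$-integral zero whenever $\int\psi=0$.

**Two densities with the same quantile.** Fix an even smooth $\varphi$ supported in $[-1,1]$, with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on $[-\frac14,\frac14]$. Let

$$f_0=1,\qquad f_1=1+\eta\,\varphi(y/v),\qquad \eta=c_0v^s,$$

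where $c_0$ ensures $\|f_1-1\|_{C^s}\le\frac14$. Both have $\tau$-quantile $\tau$.

**The case $s\le\frac12$.** For this case only, replace $v$ by $c_1h$. Each likelihood factor is $1+O(r\eta v)$. So the laws of $n_0$ messages have chi-square divergence at most $Cc_1^2\eta^2$.

Under $f_j$, the event $\{\sqrt N(\hat Q_{n_0}-\tau)/\sigma\le1\}$ has probability within $\delta$ of $\Phi(f_j(\tau))$. Therefore $2\delta\ge\eta/10-Cc_1\eta$. A small fixed $c_1$ gives $\delta\ge cN^{-s/2}$, as required.

From now on, $s>\frac12$.

**A perturbation that moves the quantile.** For $f\in\{f_0,f_1\}$ put $g=f(\tau)\varphi(y/H)$ and $f^\circ=f-g$. Since $f$ is constant on $|y|\le H$, the function $f^\circ$ is a density bounded by $3$. It has mass $\tau$ to the left of $\tau$ and vanishes on $|y|\le H/4$.

Let $\vartheta$ be odd, nondecreasing and smooth away from $0$, with $\vartheta(t)=t^{s'}$ on $[0,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. Let $\rho$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Normalize each of

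$$\vartheta(y/H)\rho(y/H),\qquad \vartheta(y/H)\rho(y/v),\qquad \chi\cdot(1-\rho(2y/H))$$

to have integral $-1$ on $[0,\tau]$ and $1$ on $[\tau,1]$. Let $\psi^\circ$ be their mixture with weights $\lambda/4$, $\lambda/4$ and $1-\lambda/2$, where $\lambda=(1-r_0)/5$.

Then $\psi^\circ$ has the sign of $y$, $\|h\psi^\circ\|_{C^s}\le C$, and

$$|\psi^\circ|\ge\frac{c|y|^{s'}}{H^{1+s'}}\ \ (|y|\le H),\qquad |\psi^\circ|\ge\frac cv\ \ (H\le|y|\le v),\tag{13}$$

$$|\psi^\circ|\ge\frac{(1-\lambda)f^\circ}{\tau}\ \ (y<0),\qquad |\psi^\circ|\ge\frac{(1-\lambda)f^\circ}{1-\tau}\ \ (y>0).\tag{14}$$

For (14), use (13) on $H/4\le|y|\le H$. On $|y|\ge H$, use the third component and $f\le1+\lambda/2$.

Set $\varrho=r(1-2\tau)$ and $z_\pm=1/(1\pm\varrho)$, so that $z_+z_-=1/(4\sigma^2)$. Define

$$\psi=\psi^\circ+r(z_+-z_-)g,\qquad \Delta_i=\frac{\int\phi_i\psi}{2w_i(f)},\qquad D_i=\frac12\int\phi_i\psi^\circ,\qquad \ell_i=1-|D_i|.$$

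Under $P_f$, the $\Delta_i$ are bounded martingale differences.

The loss $\ell_i\in[0,1]$ does not depend on $f$. It measures how far message $i$ is from a threshold answer at $\tau$. Indeed, $\ell_i=\frac12\int|\psi^\circ|e_i$, where $e_i=|\phi_i-\chi|$ if $D_i\ge0$ and $e_i=|\phi_i+\chi|$ otherwise. Splitting the integral at $|y|=H\ell_i^{1/(1+s')}$ and using (13), we obtain

$$\int_{|y|\le H}e_i\le CH\ell_i^{1/(1+s')},\qquad E_i:=\int_{|y|\le v}e_i\le C\big(H\ell_i^{1/(1+s')}+v\ell_i\big).\tag{15}$$

The next lemma is a stability version of the optimality of randomized response. See Kairouz et al. (2016) and Steinberger (2024) for the underlying optimization over mechanisms.

**Lemma A.3.** The conditional variance $J_i=E_f[\Delta_i^2\mid\mathcal H_{i-1}]$ satisfies

$$J_i\le z_+z_--c\,E_f[\ell_i\mid\mathcal H_{i-1}].$$

*Proof.* Drop the index $i$. Put $w=w(f)$, $w^\circ=w(f^\circ)$ and $X=w-w^\circ=r\int\phi g$. Since $1-D=\frac12\int|\psi^\circ||\phi-\chi|$, (14) gives

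$$w^\circ\ge1+\varrho-r\int_{y>0}f^\circ|\phi-\chi|\ge1+\varrho-\frac{2r(1-\tau)}{1-\lambda}(1-D).$$

Using $1+\varrho=1-r+2r(1-\tau)$, we get $w^\circ-(1+\varrho)D\ge\frac{1-r_0}2(1-D)$. Symmetrically, $w^\circ+(1-\varrho)D\ge\frac{1-r_0}2(1+D)$. With $\Delta^\circ=D/w^\circ$, it follows that

$$\Gamma:=(z_+-\Delta^\circ)(\Delta^\circ+z_-)\ge c\ell.$$

Next, $w\Delta=D+\frac12(z_+-z_-)X$ and $(\Delta^\circ)^2=z_+z_-+(z_+-z_-)\Delta^\circ-\Gamma$. Expansion in $X$ gives

$$w\Delta^2=(z_+z_--\Gamma)(w^\circ-X)+(z_+-z_-)D+O(X^2).$$

Since $\int\chi g=0$, (15) gives $|X|\le CH\sqrt\ell$. The $\nu$-integrals of $w^\circ$, $X$ and $D$ are $1$, $0$ and $0$. Integrating the last display proves the lemma, because $H\to0$. ∎

The following lemma quantifies the principle that efficient estimators are asymptotically linear (Hájek, 1972). Its proof uses Lindeberg's replacement method.

**Lemma A.4.** Consider a sequence of protocols and pairs $(n_0,r)$ with $N\to\infty$ and $\delta\to0$. Put $\delta'=\delta+h^{s'}$. Under $P_f$, for $f\in\{f_0,f_1\}$ and uniformly in $n\in[n_0,2n_0]$,

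$$\sum_{i\le n}\ell_i=O_P(n_0\delta'),\qquad \frac{rnf(\tau)}{2\sigma^2}(\hat Q_n-\tau)=\sum_{i\le n}\Delta_i+O_P\big(\sqrt{n_0\delta'}\big).$$

*Proof.* Let $\tilde f=f+\theta h\psi$, with $\theta>0$ a constant so small that $\|\theta h\psi\|_{C^s}\le\frac14$. The likelihood ratio is

$$\Lambda_n=\prod_{i\le n}(1+\xi\Delta_i),\qquad \xi=2\theta/\sqrt{n_0}.$$

Doob's inequality gives $\max_{i\le2n_0}|\log\Lambda_i|=O_P(1)$.

The quantile of $\tilde f$ is $\tau+\theta h(1+O(h^{s'}))/f(\tau)$, and its density there is $f(\tau)+O(h^{s'})$. Standardize $T_n$ using $f$, and let $\mu=\xi\sqrt{nz_+z_-}\asymp1$. In Kolmogorov distance, $T_n$ is within $\delta$ of $\mathcal N(0,1)$ under $P_f$, and within $C\delta'$ of $\mathcal N(\mu,1)$ under $P_{\tilde f}$.

Define

$$G(x)=\frac x{1+x},\qquad V(t,x)=E\,G\big(xe^{\sqrt tZ-t/2}\big),\qquad \hat G=G\big(e^{\mu T_n-\mu^2/2}\big).$$

If both normal laws were exact, $E_f\hat G^2+E_{\tilde f}(1-\hat G)^2$ would equal $V(\mu^2,1)$. Both integrands are bounded monotone functions of $T_n$, so the actual value exceeds this by at most $C\delta'$. Completing the square gives

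$$E_fG(\Lambda_n)+E_f\big[(1+\Lambda_n)(\hat G-G(\Lambda_n))^2\big]\le V(\mu^2,1)+C\delta'.\tag{16}$$

The functions $x^j\partial_x^jV$ are bounded for $j\le4$, and $\partial_tV=\frac12x^2\partial_x^2V<0$. Put $t_i=(n-i)\xi^2z_+z_-$ and telescope $V(t_i,\Lambda_i)$. Taylor's formula has error $O(\xi^3)$ at each step, so

$$E_fG(\Lambda_n)=V(\mu^2,1)+\xi^2E_f\sum_{i\le n}|\partial_tV(t_i,\Lambda_{i-1})|\,(z_+z_--J_i)+O(n_0^{-1/2}).\tag{17}$$

By Lemma A.3, all summands are nonnegative. Comparing (16) and (17), both the middle term of (17) and $E_f(\hat G-G(\Lambda_n))^2$ are $O(\delta')$.

The function $|\partial_tV|$ is bounded below on compact subsets of $[0,\infty)\times(0,\infty)$. Hence $\sum_i(z_+z_--J_i)=O_P(n_0\delta')$. Lemma A.3 and Lenglart's inequality give the first claim.

Since $\log\Lambda_n=O_P(1)$, the bound on $\hat G-G(\Lambda_n)$ gives

$$\mu T_n-\mu^2/2=\log\Lambda_n+O_P(\sqrt{\delta'}).$$

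Also $\sum\Delta_i^2=\sum J_i+O_P(\sqrt{n_0})$, so $\log\Lambda_n=\xi\sum\Delta_i-\mu^2/2+O_P(\delta')$. Substitute and divide by $\xi$ to obtain the second claim. ∎

**Completion of the proof.** If the theorem fails, there is a sequence with $N\to\infty$ and $\delta=o(N^{-a})$. Since $\frac12<s<2$, we have $a<s'/2$, so $\delta'=o(N^{-a})$ as well.

Let $k=\lceil N^b/r^2\rceil=o(n_0)$. The equality case of (4) gives $n_0N^{-a}\asymp\eta^2k$. Also

$$vN^{-a}\le HN^{-a/(1+s')}=N^{-b/2}.$$

Under $P_{f_0}$, Lemma A.4, (15) and Jensen's inequality therefore give, with sums over $i\le2n_0$,

$$\sum E_i^2\le Cv^2\sum\ell_i=o_P(v^2n_0N^{-a}),\qquad \sum E_i=o_P(n_0N^{-b/2}).\tag{18}$$

Write $\Delta_i^j$ for $\Delta_i$ computed with $f_j$. Since $\varphi$ is even,

$$|w_i(f_1)-w_i(f_0)|+|\Delta_i^1-\Delta_i^0|\le Cr\eta E_i.\tag{19}$$

The variables $w_i(f_1)/w_i(f_0)-1$ are martingale differences and are uniformly $o(1)$. By (18) and (19), their sum of squares is $o_P(v^{2+2s}N^{1-a})=o_P(1)$. Stopping when the sum of squares first exceeds a small constant shows that their sum is also $o_P(1)$.

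So the likelihood ratio tends to $1$ in probability, and the total variation distance between $P_{f_0}$ and $P_{f_1}$ on $\mathcal H_{2n_0}$ tends to zero. Both expansions in Lemma A.4 thus hold under $P_{f_0}$. Eliminating $\hat Q_n$ and using $f_1(\tau)=1+\eta$, we get, uniformly in $n$,

$$\eta\sum_{i\le n}\Delta_i^0=\sum_{i\le n}(\Delta_i^1-\Delta_i^0)+o_P(\eta\sqrt k).\tag{20}$$

Choose $\mathcal I$ uniformly among $\lfloor n_0/k\rfloor$ disjoint blocks of $k$ consecutive indices in $(n_0,2n_0]$, independently of everything else. By (18) and Markov's inequality,

$$r\sum_{i\in\mathcal I}E_i=o_P(rkN^{-b/2})=o_P(\sqrt k).$$

Subtract (20) at the two ends of $\mathcal I$ and use (19). This gives

$$k^{-1/2}\sum_{i\in\mathcal I}\Delta_i^0=o_P(1).\tag{21}$$

On the other hand, $k^{-1}\sum_{i\in\mathcal I}\ell_i=o_P(1)$ and $|\Delta_i^0|\ge(1-\ell_i-CH)/2$. So the left side of (21) has second moment at least $\frac14-o(1)$. Its fourth moment is bounded, because the $\Delta_i^0$ are bounded martingale differences. This contradicts (21). ∎

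### A.4 Proof of Proposition 3.5

Suppose that $\delta=o(n_0^{-1/4})$ along a subsequence. We apply Lemma A.4 with $f=f_0$. Here $\delta'=o(n_0^{-1/4})$ and $H\asymp n_0^{-1/4}$.

For a threshold answer, $\phi_i=\pm\operatorname{sgn}(x-q_{i-1})$. Thus $\ell_i=|\int_\tau^{q_{i-1}}\psi^\circ|$, with $\psi^\circ=0$ outside $[0,1]$, and

$$c\min\{1,(q_{i-1}-\tau)^2/H^2\}\le\ell_i\le C|q_{i-1}-\tau|/H.$$

By the central limit theorem for Robbins–Monro iterates (Fabian, 1968), $i^{\beta/2}(q_i-\tau)$ has a nondegenerate normal limit.

*Case $\beta\le\frac34$.* For each $i\in(n_0,2n_0]$, we have $\ell_i\ge cn_0^{1/2-\beta}$ with probability at least $\frac12$. With probability at least $\frac13$, this holds for a quarter of these indices. Then $\sum\ell_i\ge cn_0^{3/4}$, contradicting Lemma A.4.

*Case $\beta>\frac34$.* Let $k=\lceil n_0^{3/4}\rceil$ and $\mathcal I=(n_0,n_0+k]$. The drift points towards $\tau$, so for $i\in\mathcal I$,

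$$E[(q_i-\tau)^2\mid\mathcal H_{n_0}]\le(q_{n_0}-\tau)^2+Ckn_0^{-2\beta}=O_P(n_0^{-\beta}).$$

Hence $\sum_{i\in\mathcal I}|q_i-\tau|=o_P(\sqrt k)$ and $k^{-1}\sum_{i\in\mathcal I}\ell_i=o_P(1)$. Subtracting the expansions of Lemma A.4 at $n_0+k$ and $n_0$ gives (21). The moment argument after (21) shows that this is impossible. ∎
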